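# Synchronous Security Beside a Leak: An Exact Characterisation of Restrictiveness up to Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous machine that satisfies nondeducibility on strategies leaks nothing in isolation, but it may help a Trojan Horse to exploit a leak elsewhere. This paper determines when it does. The attackers receive their inputs online, communicate freely from low to high, and may pause and restart the machine. We prove that, beside any block-memoryless probabilistic leak, however weak or noisy, a probabilistic machine enables no new attack if and only if it is trace equivalent to a possibly infinite machine with an unwinding relation. For nondeterministic machines we prove the same equivalence for one fixed timing channel. We also construct a single finite probabilistic machine of Shannon capacity zero whose capacity stays zero beside the probabilistic machines just described, and rises to at least one bit per step beside every other one.

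## 1 Introduction

Synchronous information flow security has two kinds of definition. Nondeducibility on strategies (NDS) [WJ90] describes the attack to be prevented: nothing that a Trojan Horse does in the high domain $H$ should affect what the low domain $L$ can observe. Restrictiveness (RES) [McC88] asks for a certificate, namely an unwinding relation on states [GM84].

Cassez, van der Meyden and Zhang [CMZ14] showed that RES is strictly stronger than NDS, and that for finite nondeterministic machines RES is in PTIME while NDS is EXPSPACE-complete. They close by asking whether many practical systems satisfy nondeducibility without having an unwinding, since such systems would need another verification method.

A prior question is whether such systems should be accepted. Their separating example suggests so, since it has the same traces as a restrictive machine. Compositionality does not settle the matter, because synchronous NDS composes as well [Mil90]. But composition theorems assume that every component is secure. Real systems contain downgraders and residual covert channels, which are tolerated after an analysis of what they can reveal. Adding a component that leaks nothing ought to leave that analysis valid.

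**Our Contribution.** We show that this requirement forces an unwinding, up to trace equivalence. Call $M$ *harmless beside* $N$ if every attack that uses both machines can be reproduced with $N$ alone. An attack receives secrets and public queries online, may pass information from $L$ to $H$, and may pause and restart $M$. Write RES\* for the machines that are trace equivalent to a restrictive machine, finite or not.

1. Let $M$ and $N$ be probabilistic, with $N$ memoryless from one fixed-length block of steps to the next. If $N$ leaks anything at all, then $M$ is harmless beside $N$ exactly when $M\in\mathrm{RES}^*$. If $N$ leaks nothing, the exact condition is $M\in\mathrm{NDS}$ (Theorem 1). A failure of harmlessness gives a task whose success probability rises from nearly 0 to nearly 1 (Corollary 1).
2. A nondeterministic machine is in RES\* exactly when it is harmless beside the timing channel that reveals the total duration of two jobs (Theorem 2).
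3. There is one finite probabilistic machine $U$, of Shannon capacity zero, such that the capacity of $U$ together with a probabilistic machine $M$ is zero if $M\in\mathrm{RES}^*$ and at least one bit per step otherwise (Theorem 3).

Particular correlations are known to assist particular channels, and Section 7 reviews this work. Theorem 1 applies to every machine outside RES\* and every memoryless leak simultaneously. Its attack hides what $H$ has seen of $M$ at a random position in a stream that saturates $N$. A simulator must saturate $N$ too. This leaves it almost no influence on $L$'s later behaviour, and from that fact we extract an unwinding.

**Outline of the paper.** Section 2 gives the model and the sufficiency of unwinding. Sections 3, 4 and 5 prove the three theorems. Section 6 treats verification, Section 7 discusses related work, and Section 8 concludes.

## 2 Notation, Semantic Model and Notions of Security

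### 2.1 Synchronous Machines

For a word $a$, write $a_{\le i}$, $a_{<i}$ and $a_{>i}$ for the evident subwords. *Weights* are nonnegative reals in the probabilistic case. In the nondeterministic case they are Booleans, with disjunction as sum and conjunction as product. A *distribution* is a finitely supported weight function with sum 1. A *mixture* is a sum weighted by a distribution, so a Boolean mixture is a nonempty finite union.

**Definition 1.** A *machine* $M$ has a countable state set $S$, an initial state $s_0$, finite action sets $A_H,A_L$, a finite observation set $O$, maps $\mathit{obs}_H,\mathit{obs}_L:S\to O$, and a distribution $\Delta(s,a,b,\cdot)$ on $S$ for each $s\in S$, $a\in A_H$ and $b\in A_L$. All states are assumed reachable.

With Boolean weights, these are the finitely branching machines of [CMZ14].

For $a\in A_H^n$, $b\in A_L^n$ and $z,y\in O^n$, let $[M](z,y\mid a,b)$ be the total weight of the runs with actions $a,b$ in which $H$ observes $z$ and $L$ observes $y$ after steps $1,\dots,n$. This function is the *behaviour* of $M$, and $[M]_n$ is its restriction to length $n$. Machines are *trace equivalent* if they have the same initial observations and the same behaviour.

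The product $M\times N$ runs two machines side by side, and its behaviour is the product of their behaviours. The machine $\widehat M$ gives $L$ two more actions: *hold* leaves the state unchanged, and *reset* returns it to $s_0$, whatever $H$ does.

A machine $N$ is *memoryless*, with block length $r$, if its behaviour on words of length $jr$ is always the product of $[N]_r$ over the $j$ consecutive blocks. Examples are discrete memoryless channels, and any machine that is automatically restarted at a fixed period.

### 2.2 Nondeducibility and Unwinding

An *$H$ strategy* chooses each $H$ action as a function of $H$'s earlier observations.

**Definition 2.** $M\in\mathrm{NDS}$ if, for all $b$ and $y$, the weight with which $L$ observes $y$ when playing $b$ is the same under all $H$ strategies.

**Definition 3.** An *unwinding* is an equivalence relation $\sim$ on $S$ such that $s\sim t$ implies $\mathit{obs}_L(s)=\mathit{obs}_L(t)$ and
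$$\Delta(s,a,b,C)=\Delta(t,a',b,C)$$
for all actions $a,a',b$ and all classes $C$. Here $\Delta(s,a,b,C)$ is the total weight of $C$. A machine is *restrictive* if it has an unwinding. It is in $\mathrm{RES}^*$ if it is trace equivalent to a restrictive machine.

For Boolean weights this agrees with [CMZ14], where the largest unwinding on the reachable states is shown to be an equivalence. The probabilistic version is in the style of Gray [Gra90].

A *one-way pair* $(F,G)$ of length $n$ is a deterministic behaviour of the form
$$z_i=F(a_{\le i},b_{\le i}),\qquad y_i=G(b_{\le i})\qquad(1\le i\le n).$$

**Lemma 1.** $M\in\mathrm{RES}^*$ iff every $[M]_n$ is a mixture of one-way pairs.

*Proof.* Suppose $M$ is restrictive, and let $\bar\Delta(C,b,C')$ be the induced transition weights between classes. By induction on length, draw a class $C(b)$ for every $L$ action word $b$. Start with the class of $s_0$, and draw $C(bb')$ from $\bar\Delta(C(b),b',\cdot)$.

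Next draw a state $s(a,b)\in C(b)$ for every pair of action words of equal length. Start with $s_0$, and take $s(aa',bb')=t\in C(bb')$ with weight
$$\Delta(s(a,b),a',b',t)\,/\,\bar\Delta(C(b),b',C(bb')).$$
Along any fixed $(a,b)$, the weights multiply to the weight of the run. Put $G(b)=\mathit{obs}_L(C(b))$ and $F(a,b)=\mathit{obs}_H(s(a,b))$.

Conversely, the distributions on one-way pairs that represent $[M]_n$ form a nonempty compact set, which is finite in the Boolean case. Restriction maps the set for $n+1$ into the set for $n$. Hence there is a sequence $(\mu_n)$ of representations compatible under restriction.

Take as states the tuples $(F,G,a,b)$ of a common length $n$ with $\mu_n(F,G)\ne0$. The observations are $F(a,b)$ and $G(b)$, or those of $s_0$ when $n=0$. A transition appends the actions to $a,b$ and extends $(F,G)$ to $(F',G')$ with weight $\mu_{n+1}(F',G')/\mu_n(F,G)$. This machine is trace equivalent to $M$. Relating states that differ only in $a$ gives an unwinding. ∎

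In particular, $\mathrm{RES}^*\subseteq\mathrm{NDS}$.

**Lemma 2.** A probabilistic machine satisfies the NDS condition at length $n$ iff, for every $i<n$, the sum $\sum_{z_{>i}}[M]_n(z,y\mid a,b)$ does not depend on $a_{>i}$.

*Proof.* For necessity, compare the strategy that plays $a$ blindly with the one that switches to $a'_{>i}$ after observing $z_{\le i}$. The weights they give to $y$ differ by the difference of the two sums.

For sufficiency, downward induction on $i$ shows that the sum is the weight of $(z_{\le i},y)$ under any strategy that plays $a_{\le i}$ along $z_{\le i}$. Take $i=0$. ∎

**Lemma 3.** $\mathrm{RES}^*$ is closed under $M\mapsto\widehat M$. Probabilistic NDS is closed under this operation and under products. A memoryless probabilistic machine outside NDS violates NDS at its block length.

*Proof.* Fix $L$'s actions. The behaviour of $\widehat M$ is a product of behaviours of $M$, one for each session between resets, with indicator factors that fix the observations at holds and resets. So the operation respects trace equivalence. An unwinding of $M$ is also one of $\widehat M$.

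The condition of Lemma 2 is preserved by such products, by parallel products, by products over consecutive blocks, and by passing to shorter lengths. The remaining assertions follow. ∎

### 2.3 Attacks and Harmlessness

A *deterministic protocol* on a machine has a finite length and finite alphabets of secret inputs, public inputs and outputs. Step $i$ proceeds as follows.

1. The environment supplies a secret input $x_i$ and a public input $w_i$.
2. $L$ chooses its action from $w_{\le i}$ and its own earlier observations. $H$ chooses its action from $x_{\le i}$, $w_{\le i}$ and the earlier observations of both agents.
3. The machine moves.
4. $L$ outputs $v_i$, a function of $w_{\le i}$ and its observations so far.

Thus $H$ has all of $L$'s information, as the security policy permits. A *protocol* is a mixture of deterministic ones, which models shared random coins. Its *leak* is the function giving the weight of the output word $v$ on the input words $x,w$. In the Boolean case, the leak records which secrets each output rules out. Let $\mathrm{Leak}(N)$ be the set of leaks of all protocols on $N$.

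**Definition 4.** $M$ is *harmless beside* $N$ if $\mathrm{Leak}(\widehat M\times N)=\mathrm{Leak}(N)$. Otherwise $M$ *amplifies* $N$.

**Example 1.** Consider the box of Popescu and Rohrlich [PR94] as a two-step machine. First $H$ plays a bit $a$ and sees a fair bit $z$. Then $L$ plays a bit $b$ and sees $z\oplus ab$. This machine is in NDS. It is not in RES\*, since no functions satisfy $F(a)\oplus G(b)=ab$ for all $a,b$.

Let $N$ pass one bit to $L$ in the second of three steps. Given secret bits $x_0,x_1$, agent $H$ plays $a=x_0\oplus x_1$, and then sends $x_0\oplus z$ while the box is held. In the third step $L$ receives a public query $b$, plays it, and recovers $x_b$. With $N$ alone, one bit would have to determine both secrets. So the box amplifies $N$. This protocol is known [vD13, PPK09].

**Proposition 1.** A machine in $\mathrm{RES}^*$ is harmless beside every machine.

*Proof.* By Lemmas 1 and 3, the behaviour of $\widehat M$ over the length of a protocol is a mixture of one-way pairs. Draw $(F,G)$ together with the protocol's coins. Then $L$ computes its observations of $\widehat M$ from $G$, and $H$ computes those of both agents from $F$ and $G$. The resulting protocol on $N$ has the same leak. ∎

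## 3 Memoryless Probabilistic Leaks

The main result is the following dichotomy.

**Theorem 1.** Let $M$ and $N$ be probabilistic machines, with $N$ memoryless.

1. If $N\in\mathrm{NDS}$, then $M$ is harmless beside $N$ iff $M\in\mathrm{NDS}$.
2. If $N\notin\mathrm{NDS}$, then $M$ is harmless beside $N$ iff $M\in\mathrm{RES}^*$.

*Proof of part 1.* Consider a deterministic protocol on a machine in NDS. Once the inputs and $L$'s view are fixed, $H$'s rule is an $H$ strategy. So that view has the same probability as if $H$ played a constant action, and in that case $L$ can simulate the machine alone. All machines in NDS therefore have the same leaks, none of which depends on $x$.

If $M\in\mathrm{NDS}$, apply this to $\widehat M\times N$, using Lemma 3. If $M\notin\mathrm{NDS}$, let $x_1$ select between two strategies that $L$ can distinguish. This leak depends on $x$. ∎

One direction of part 2 is Proposition 1. For the other, assume that $N\notin\mathrm{NDS}$ and that $M$ is harmless beside $N$. Fix $n$. We show that $[M]_n$ is a mixture of one-way pairs. By adding unused observations, assume that the observation set of $M$ is $\{0,1\}^k$.

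### 3.1 The Attack

Within one block of $N$, let $\tau$ range over $L$'s strategies. Let $\pi$ range over $H$'s strategies, which may use both agents' earlier observations in the block. Both sets are finite. Let $\Phi_\tau(t\mid\pi)$ be the probability that $L$'s observations in the block are $t$.

Regard $\Phi_\tau$ as a discrete channel with input $\pi$ and capacity $C_\tau$. Its capacity-achieving output distribution $q_\tau$ satisfies
$$D\big(\Phi_\tau(\cdot\mid\pi)\,\|\,q_\tau\big)\le C_\tau\quad\text{for every }\pi, \tag{1}$$
where $D$ is relative entropy [Gal68, Theorem 4.5.1]. In particular, $q_\tau(t)>0$ whenever $\Phi_\tau(t\mid\pi)>0$. So there is a constant $\kappa\ge1$ with
$$\Phi_\tau(t\mid\pi)\le\kappa\, q_\tau(t)\quad\text{for all }\tau,\pi,t. \tag{2}$$

Let $C=\max_\tau C_\tau$, attained by $\tau^*$ with input distribution $p^*$. By Lemma 3, $C>0$. Choose $\pi^0,\pi^1$ with $\Phi_{\tau^*}(\cdot\mid\pi^0)\ne\Phi_{\tau^*}(\cdot\mid\pi^1)$.

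Let $R$ be a positive integer, and put $K=\lceil R\kappa^{2kR}\rceil$. The attack has $n$ *phases*. Each consists of an opening block followed by $K$ *slots* of $kR$ blocks each.

- In the first step of phase $s$, the secret input supplies $a_s$ and the public input supplies $b_s$. The agents play these in $M$ and observe $z_s,y_s$. At every other step $M$ is held.
- At the start of each block, the secret input also supplies an instruction. It is either a strategy $\pi$, which $H$ follows in $N$, or, within a slot, a request for bit $l$ of $z_s$. On such a request $H$ follows $\pi^{z_{s,l}}$. A block with an instruction of the first kind is *plain*.
- $L$ follows $\tau^*$ in every block and outputs all its observations.

All other input components are ignored, and we fix them to constants.

For fixed $a,b$, consider the following *experiment*. At the start of phase $s$, draw $J_s$ uniformly from $\{1,\dots,K\}$. In slot $J_s$, request each of the $k$ bits $R$ times. Make every other block plain, with $\pi$ drawn independently from $p^*$.

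From $L$'s outputs in slot $J_s$, form an estimate $\hat z_s$. For each bit, choose whichever of the two distributions $\Phi_{\tau^*}(\cdot\mid\pi^0)$ and $\Phi_{\tau^*}(\cdot\mid\pi^1)$ is nearer to the empirical one. The law of large numbers gives
$$\Pr[\hat z=z,\ L\text{ outputs }y]\longrightarrow[M](z,y\mid a,b)\qquad(R\to\infty), \tag{3}$$
where $y_s$ is read from $L$'s output in the first step of phase $s$.

Since $M$ is harmless, some protocol on $N$ alone has the same leak. Call it the *simulator*, and let $\lambda$ denote its randomly chosen deterministic protocol. From now on the experiment is run with the simulator. The joint law of inputs and outputs is unchanged, so (3) still holds.

### 3.2 The Simulator Has No Spare Capacity

The *history* $h$ before a block consists of $\lambda$, the $J_s$ drawn so far, and all inputs and observations of earlier blocks. It determines $L$'s strategy $\tau(h)$ in the block. Let $t$ be $L$'s actual observations of $N$ in the block, which may differ from those it reports.

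**Lemma 4.** In a plain block, the law of $t$ given $h$ is $q_{\tau(h)}$.

*Proof.* Condition throughout on values of the $J_s$ for which the block is plain. Let $\pi$ be its instruction, and let $v$ be the observations of $N$ that $L$ reports for it. The pair $(\pi,v)$ has the same law as in the real attack, so the mutual information $I(\pi;v)$ equals $C$.

Given $h$, agent $H$ follows some strategy $\varphi_h(\pi)$. Since $N$ is memoryless, $t$ has law $\Phi_{\tau(h)}(\cdot\mid\varphi_h(\pi))$ given $h$ and $\pi$. Let $P_h$ be its law given $h$ alone. The instruction $\pi$ is independent of $h$, and $v$ is a function of $(h,t)$. Therefore
$$
\begin{aligned}
C=I(\pi;v)&\le I(\pi;t\mid h)\\
&=\mathbb E_h\Big[\mathbb E_\pi D\big(\Phi_{\tau(h)}(\cdot\mid\varphi_h(\pi))\,\|\,q_{\tau(h)}\big)-D\big(P_h\,\|\,q_{\tau(h)}\big)\Big]\\
&\le C-\mathbb E_h D\big(P_h\,\|\,q_{\tau(h)}\big),
\end{aligned}
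$$
by (1). Hence $P_h=q_{\tau(h)}$ for every history of positive probability. ∎

To remove the dependence on $L$'s strategy, extend the observation in block $i$ to a tuple $\omega_i=(\omega_i^\tau)_\tau$. Its coordinate $\tau(h)$ is the actual $t$. Each other coordinate is drawn independently from its $q_\tau$. Include these tuples in later histories, and put $q=\prod_\tau q_\tau$. Lemma 4 and (2) give:

> (∗) Given the history, $\omega_i$ has law $q$ if block $i$ is plain. In every block, its law is bounded pointwise by $\kappa q$.

Given $\lambda$ and a full sequence $\omega$, we can replay $L$'s side of the simulator on any public word $b$. Whenever $L$ uses strategy $\tau$ in block $i$, feed it the observations $\omega_i^\tau$. Its output $y_s$ is then a function $G_{\lambda,\omega}(b_{\le s})$. On the word $b$ used in the experiment, the replay gives the actual outputs.

The function $G_{\lambda,\omega}$ lies in the finite set of maps from nonempty $L$ action words of length at most $n$ to $\{0,1\}^k$. This set does not depend on $R$.

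### 3.3 Extracting the Unwinding

Let $\theta_i(G)$ be the probability that $G_{\lambda,\omega}=G$ when $\lambda,\omega_1,\dots,\omega_i$ are kept and all later tuples are redrawn independently from $q$. It is a function of $\lambda$ and $\omega_{\le i}$, and averaging it over $\omega_i\sim q$ gives $\theta_{i-1}(G)$.

Let $i(s)$ be the last block of phase $s$, with $i(0)=0$. Define
$$\nu_s(G,z_{\le s}\mid a_{\le s},b_{\le s})=\mathbb E\big[\mathbf 1(\hat z_{\le s}=z_{\le s})\,\theta_{i(s)}(G)\big].$$
This is well defined because the first $s$ phases do not involve $a_{>s}$ or $b_{>s}$. In particular, $\nu_0$ is a distribution on functions $G$ that depends on neither $a$ nor $b$.

**Lemma 5.** For $1\le s\le n$,
$$\Big|\sum_{z_s}\nu_s(G,z_{\le s}\mid a_{\le s},b_{\le s})-\nu_{s-1}(G,z_{<s}\mid a_{<s},b_{<s})\Big|\le R^{-1/2}.$$

*Proof.* Fix $G$, and condition on the history at the end of phase $s-1$. This determines $\hat z_{<s}$. It suffices to bound the conditional expectation of $\theta_{i(s)}(G)-\theta_{i(s-1)}(G)$.

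Let $\Theta_0$ be the value of $\theta(G)$ after the opening block of phase $s$, and $\Theta_j$ its value after slot $j$. Write $\mathbb E_q$ for expectation when all tuples of the phase are drawn independently from $q$. Under this law $(\Theta_j)$ is a martingale in $[0,1]$, so
$$\sum_{j=1}^K\mathbb E_q(\Theta_j-\Theta_{j-1})^2\le1. \tag{4}$$

Return to the experiment and condition on $J_s=j$. By (∗), plain blocks preserve the expectation of $\theta(G)$. So the expected change over the phase equals the expected value of $\Theta_j-\Theta_{j-1}$.

Also by (∗), the joint law of the phase's tuples up to the end of slot $j$ is at most $\kappa^{kR}$ times their product law. The expected change is therefore at most $\kappa^{kR}\,\mathbb E_q|\Theta_j-\Theta_{j-1}|$ in absolute value.

Average over $j$. Cauchy–Schwarz and (4) give the bound $\kappa^{kR}/\sqrt K\le R^{-1/2}$. ∎

*Proof of Theorem 1, part 2.* After the last block, $\theta(G)$ is the indicator of $G_{\lambda,\omega}=G$. So summing $\nu_n(G,z\mid a,b)$ over those $G$ that answer $y$ on $b$ gives the left side of (3).

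The arrays $\nu_s$ have entries in $[0,1]$ and index sets independent of $R$. Pass to a subsequence of $R\to\infty$ along which they all converge. By Lemma 5 and (3), the limits satisfy
$$\sum_{z_s}\nu_s=\nu_{s-1},\qquad\sum_{G\text{ answers }y\text{ on }b}\nu_n(G,z\mid a,b)=[M](z,y\mid a,b).$$

Draw $G$ from $\nu_0$. Then define $F$ on all pairs of action words in order of length. If its values on the proper prefixes of $(a_{\le s},b_{\le s})$ are $z_{<s}$, set $F(a_{\le s},b_{\le s})=z_s$ with probability
$$\nu_s(G,z_{\le s}\mid a_{\le s},b_{\le s})\,/\,\nu_{s-1}(G,z_{<s}\mid a_{<s},b_{<s}).$$
The first identity shows that these are probability distributions. The products telescope, so the second identity shows that this mixture of one-way pairs is $[M]_n$. Since $n$ was arbitrary, Lemma 1 gives $M\in\mathrm{RES}^*$. ∎

Some hypothesis on $N$ is needed. Suppose $N$ reveals $H$'s first action and nothing else. That action is chosen before $M$ has moved, so the argument for part 1 shows that every $M\in\mathrm{NDS}$ is harmless beside $N$.

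### 3.4 The Size of the Advantage

We use Hoeffding's inequality in its martingale form. If $K$ variables in $[0,1]$ each have conditional mean at most $m$ given the past, their average reaches $m+\gamma$ with probability at most $e^{-2\gamma^2K}$. The symmetric lower bound also holds.

**Corollary 1.** Let $M$ and $N$ be probabilistic, let $N$ be memoryless, and suppose $M$ amplifies $N$. For every $\varepsilon>0$ there is a condition on $(x,w,v)$ with the following property. On uniformly random inputs, some protocol on $\widehat M\times N$ meets it with probability at least $1-\varepsilon$, while every protocol on $N$ meets it with probability at most $\varepsilon$.

*Proof.* Take a leak of $\widehat M\times N$ outside $\mathrm{Leak}(N)$, and pad it to a whole number of blocks. The leaks of $N$ with this length and these alphabets form a polytope. A separating hyperplane gives a score of $(x,w,v)$ in $[0,1]$ and numbers $m$ and $\gamma>0$. On uniform inputs, the mean score is at least $m+2\gamma$ for the chosen leak and at most $m$ throughout the polytope.

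Repeat $K$ times, resetting $M$ in a spare block between repetitions, and require an average score of at least $m+\gamma$. Given the past, a protocol on $N$ acts in each repetition as a protocol on a fresh copy of $N$. Apply Hoeffding's inequality with $K$ large. ∎

## 4 Nondeterministic Machines

We now turn to the model of [CMZ14], where there are no probabilities to average over. Let $T$ be the following deterministic machine with block length two. In each step $H$ plays a bit, and $L$ has a single action. At the end of each block, $L$ observes the sum of the two bits. Nothing else is observed. One may think of two jobs, each short or long, whose total duration is public.

**Theorem 2.** For a nondeterministic machine $M$, the following are equivalent:

1. $M\in\mathrm{RES}^*$;
2. $M$ is harmless beside every nondeterministic machine;
3. $M$ is harmless beside $T$.

By Proposition 1, it remains to derive (1) from (3). Fix $n$, and again take $O=\{0,1\}^k$.

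### 4.1 The Attack

There are $n$ phases, each with an opening block and $k$ further blocks of $T$. As before, $M$ moves only in the first step of phase $s$, on the inputs $a_s,b_s$.

In each block, the secret input supplies $c\in\{0,1,*\}$ in the first step and $d\in\{0,1\}$ in the second. Agent $H$ plays $c$ and then $d$ in $T$. The symbol $*$ stands for the bit $z_{s,l}$ in the $l$-th block after the opening block, and for 0 in the opening block. Agent $L$ outputs all its observations.

View the leak as a set $\mathcal R$ of triples $(x,w,v)$. If $M$ is harmless beside $T$, then $\mathcal R$ is a union of leaks of deterministic protocols $\lambda$ on $T$. Each such leak is the graph of a total function of $(x,w)$.

**Lemma 6.** Fix such a $\lambda$, a block, and all inputs up to its end except its $c$ and $d$. The reported sum is 1 iff the actual sum is 1. Moreover, if $c=*$, some value of $d$ makes both sums equal to 1.

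*Proof.* The report is a function $\gamma$ of the actual sum. For $c\in\{0,1\}$, let $u_c$ be the first bit that $\lambda$ plays in the block. It is chosen before $d$ arrives. The report must be $c+d$ for both values of $d$, so
$$\gamma(\{u_0,u_0+1\})=\{0,1\},\qquad\gamma(\{u_1,u_1+1\})=\{1,2\}.$$
Hence $u_0\ne u_1$ and $\gamma(1)=1$, and the other two sums are reported as 0 and 2 in some order.

If $c=*$, the report must lie in $\{d,d+1\}$. After the first bit is played, the available reports are either $\{0,1\}$ or $\{1,2\}$. In the first case $d=1$ forces the report 1. In the second case $d=0$ does. ∎

### 4.2 Extracting the Unwinding

*Proof of Theorem 2.* Let $x(a,z)$ be the secret input that supplies $a$, gives each opening block $(c,d)=(0,1)$, and gives block $l$ of phase $s$ the pair $(*,1-z_{s,l})$. In the real attack on this input, all sums are 1 exactly when $H$ observes $z$ in $M$. Thus:

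> (∗∗) $\mathcal R$ contains a triple with inputs $x(a,z)$ and $b$, all sums 1, and outputs $y$ from $M$, iff $[M](z,y\mid a,b)=1$.

Fix a trace with $[M](z^*,y^*\mid a^*,b^*)=1$. Choose $\lambda$ whose leak contains a corresponding triple. Let $G(b_{\le s})$ be the output $y_s$ of $\lambda$ when all earlier actual sums are 1. It depends only on $b_{\le s}$, since $L$ has no other information.

Call $z_{\le s}$ *good* for $(a_{\le s},b_{\le s})$ if $\lambda$ reports only the sum 1 during the first $s$ phases on the corresponding inputs. Applying Lemma 6 block by block shows that, for any $a_{s+1},b_{s+1}$, a good word has a good extension.

We can therefore define $F$ by induction on length, always choosing a good extension. Since $z^*$ is good for $(a^*,b^*)$, we can make $F$ follow $z^*$ along $(a^*,b^*)$.

On a good word all actual sums are 1, by Lemma 6, so the outputs are those of $G$. By (∗∗), every trace of $(F,G)$ is a trace of $M$. The chosen trace is one of them. Hence $[M]_n$ is a union of one-way pairs, and Lemma 1 applies. ∎

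## 5 A Universal Machine of Capacity Zero

Theorem 1 concerns what $L$ can learn, and does not assert that the bandwidth of $N$ grows. We now construct one machine whose bandwidth does grow, beside every machine outside RES\*.

A rate $\rho$ is *achievable* on a probabilistic machine if the following holds for every $\varepsilon>0$ and all large $n$. Some protocol of length $n$ lets $L$ output, with error probability at most $\varepsilon$, a secret given to $H$ at the start and uniform on at least $2^{\rho n}$ values. The *capacity* is the supremum of the achievable rates.

**Theorem 3.** For every rational $\delta\in(0,1)$ there is a finite probabilistic machine $U$, with rational probabilities, such that every probabilistic machine $M$ satisfies the following.

1. If $M\in\mathrm{RES}^*$, no protocol on $U$ or on $\widehat M\times U$, of any length, lets $L$ guess a secret uniform on $m$ values with probability above $\delta+1/m$. Both machines have capacity 0.
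2. If $M\notin\mathrm{RES}^*$, then $\widehat M\times U$ has capacity at least 1.

The bound in part 1 cannot have $\delta=0$. That would put $U$ in NDS, and Lemma 3 would contradict part 2 for the box of Example 1.

### 5.1 High Level Structure of $U$

At each step, $H$ plays a *mark* and a bit $h$, and $L$ plays a bit $l$. The machine is *closed*, *dead* or *open*. It starts closed, and the other two modes are permanent.

When open, $U$ shows $L$ the bit $h$. Otherwise it shows fresh independent fair bits, $\xi$ to $H$ and $\zeta$ to $L$. A hidden finite probabilistic automaton reads the letters $(\text{mark},h,l,\xi,\zeta)$ and decides whether to open or die.

The attackers will name a game that is hard without $M$, play it, and certify that they have won. Two obstacles arise. The automaton cannot store the game, and the attackers may abandon any play that goes badly. We check certificates through a small bias, and we impose the risk of death before the play begins.

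### 5.2 Games

A *game* of length $m$ is a set of *winning* sequences of $m$ quadruples $(h,l,\xi,\zeta)$. Its *value* is the largest probability of winning when $l_i$ is a function of $\zeta_{<i}$ and $h_i$ is a function of $\xi_{<i},\zeta_{<i}$. Call a game *hard* if its value is at most $1/4$. Hardness is decidable, so the hard games can be listed computably as $\Gamma_0,\Gamma_1,\dots$.

**Lemma 7.** If $M\notin\mathrm{RES}^*$, the agents can use $\widehat M$ to win some hard game with probability at least $3/4$.

*Proof.* Duplicate actions and add unused observations so that $A_H=A_L=O=\{0,1\}^k$. This keeps $M$ outside RES\*. By Lemma 1 and separation, there are $n$, a score of $(a,b,z,y)$ in $[0,1]$, and numbers $m_0$ and $\gamma>0$ with the following property. For uniform $a,b$, the mean score is at most $m_0$ for every one-way pair of length $n$, and at least $m_0+2\gamma$ for $M$.

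A *session* consists of one idle step and then $n$ repetitions of:

- $k$ steps whose coins $\xi,\zeta$ spell $a_s,b_s$;
- one idle step;
- $k$ steps whose bits $h,l$ spell $z_s,y_s$.

The game has $K$ sessions, and is won if their average score is at least $m_0+\gamma$.

Condition on the past and on the unused coins of a session. Unassisted deterministic agents then act as a one-way pair in that session. Assisted agents reset $M$ in the first idle step, run it in the others, and hold it otherwise. Hoeffding's inequality gives both bounds for large $K$. ∎

### 5.3 Rounds

Code a sequence of quadruples as an integer $t$ in base 17, using the digits $1,\dots,16$. The set of pairs $(e,t)$ such that $t$ codes a winning sequence of $\Gamma_e$ is decidable.

Every computably enumerable relation on $\mathbb N$ is Diophantine [Mat93]. So there is a fixed integer polynomial $Q$ such that $(e,t)$ is in this set iff $Q(e,t,u_1,\dots,u_d)=0$ for some $u_1,\dots,u_d\in\mathbb N$.

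A *round* is a word $\rho$ of letters whose marks have the form
$$\mathtt n^n\,\mathtt e^e\,\mathtt p^m\,\{\mathtt u_0,\dots,\mathtt u_d,\mathtt o\}^*\,\mathtt r.$$
Let $t$ code the quadruples in its steps marked $\mathtt p$, and let $u_i$ count the marks $\mathtt u_i$. The mark $\mathtt o$ is padding. Put
$$\phi(\rho)=u_0\Big(2-u_0-Q(e,t,u_1,\dots,u_d)^2-(|\rho|-2n)^2\Big).$$
Call $\rho$ *certified* if $u_0=1$, $Q=0$ and $|\rho|=2n$. Then $\phi=1$ on certified rounds, $\phi\le0$ on all others, and $\phi=0$ when $u_0=0$.

**Lemma 8.** There are an integer $c\ge2$ and a finite probabilistic automaton that passes each round $\rho$ with probability $(1+\sigma(\rho))/2$, where
$$\sigma(\rho)=\tfrac23c^{-|\rho|}\phi(\rho)-\tfrac13c^{-2n}.$$

*Proof.* We use the method of [Tur69]. Each letter before $\mathtt r$ updates $n,e,t,u_0,\dots,u_d$ and the length by an integer affine map. So it multiplies the row vector of their monomials of degree at most $\deg\phi$ by an integer matrix $B$. The initial vector is the unit vector of the constant monomial. At $\mathtt r$, a fixed integer column $f$ yields $\phi$. Let $c$ bound the absolute row sums of all the matrices $B$ and the absolute entries of $f$.

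A first automaton stores an index $i$ and a sign, initially the constant monomial and $+1$. On a letter with matrix $B$, it moves to $j$ and multiplies the sign by $\operatorname{sgn}B_{ij}$ with probability $|B_{ij}|/c$. With the remaining probability it enters a sink. At $\mathtt r$, it outputs its sign times $\operatorname{sgn}f_i$ with probability $|f_i|/c$. In all other cases it outputs a fair sign. Its mean output is $c^{-|\rho|}\phi(\rho)$.

A second automaton survives each $\mathtt n$ with probability $c^{-2}$. It outputs $-1$ if it survives them all, and a fair sign otherwise. Its mean output is $-c^{-2n}$.

Run the first with probability $2/3$ and the second with probability $1/3$. Pass if the output is $+1$. ∎

Write $\eta=c^{-2n}/3$. Then $\sigma=\eta$ on certified rounds, $-1\le\sigma\le-\eta$ on all others, and $\sigma=-\eta$ when $u_0=0$.

### 5.4 Trials

A *trial* has the form $\mathtt a^i\,\mathtt b\,\rho_1\cdots\rho_j\,\mathtt t$, where the $\rho$'s are rounds. The hidden automaton expects a sequence of trials, and dies if the marks violate this regular format. At the start of each trial it secretly selects one of three branches.

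1. With probability $\delta$, it tosses a fair coin at each $\mathtt a$ and applies Lemma 8 to each round. It opens at $\mathtt t$ if every toss succeeded and every round passed.
2. With probability $(1-\delta)/2$, it tosses a coin with success probability $1/4$ at each $\mathtt a$. It dies at $\mathtt t$ if every toss succeeded.
3. With probability $(1-\delta)/2$, it does the same as in branch 2, but tosses at each $\mathtt r$.

Otherwise it stays closed. This completes the definition of $U$. On a given trial, a closed machine opens with probability $\alpha$ and dies with probability $\beta$, where
$$\alpha=\delta\,2^{-i-j}Z,\qquad\beta=\frac{1-\delta}2\big(4^{-i}+4^{-j}\big),\qquad Z=\prod_{g=1}^j\big(1+\sigma(\rho_g)\big). \tag{5}$$

### 5.5 Correctness of the Construction

**Lemma 9.** Under any protocol on $U$ and any inputs, $U$ opens with probability at most $\delta$.

*Proof.* Fix a deterministic protocol and its inputs. Consider the *ghost run*, in which the agents continue to see coins even after $U$ opens. It agrees with the real run until opening, and its letters are independent of the hidden automaton's random choices.

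We may assume that the marks form a sequence of complete trials of bounded total length. Indeed, at the end of the protocol, or just before a format violation, $H$ can complete the current trial and stop. This does not reduce the probability of opening.

Each mark is determined by earlier coins. Consider a round, and condition on the past just before its first step marked neither $\mathtt n$ nor $\mathtt e$. Then $n$ and $e$ are fixed, and the later coins are fresh. Certification requires the next steps to win $\Gamma_e$, which has probability at most $1/4$. Hence
$$\mathbb E(1+\sigma)^2\le\tfrac14(1+\eta)^2+\tfrac34(1-\eta)^2=1-\eta+\eta^2\le1.$$

Within a trial, the partial products of $(1+\sigma)^2$ therefore form a supermartingale. The number of rounds is a bounded stopping time. So $\mathbb E Z^2\le1$, conditionally on the past up to the mark $\mathtt b$, which determines $i$. Since
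$$2^{-i-j}Z\le\tfrac12\big(4^{-i}Z^2+4^{-j}\big),$$
equation (5) gives $\mathbb E\alpha\le\frac\delta{1-\delta}\,\mathbb E\beta$, conditionally on the letters before the trial.

Those letters also determine the probability that $U$ is still closed when the trial starts. Multiply by this probability, take expectations, and sum over trials. We obtain
$$\Pr[\text{open}]\le\frac\delta{1-\delta}\Pr[\text{dead}].$$
The two events are disjoint, so $\Pr[\text{open}]\le\delta$. ∎

*Proof of Theorem 3.* In the ghost run, $L$'s outputs are independent of the secret. Lemma 9 thus bounds the guessing probability on $U$ by $\delta+1/m$. Proposition 1 transfers this bound to $\widehat M\times U$ for $M\in\mathrm{RES}^*$. No positive rate is then achievable.

Now let $M\notin\mathrm{RES}^*$, and take $\Gamma_e$ from Lemma 7. Fix a zero of $Q$ for each of its finitely many winning sequences. Choose $n$ so large that each corresponding round can be padded to length exactly $2n$.

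In every round the agents announce $n$ and $e$, and play $\Gamma_e$ using $\widehat M$. If they win, $H$ supplies the chosen zero and $u_0=1$. Otherwise it supplies only padding. The schedule is fixed, so $L$ can follow it without hearing from $H$. The rounds are independent, and
$$\mathbb E(1+\sigma)\ge\tfrac34(1+\eta)+\tfrac14(1-\eta)=1+\eta/2.$$

Use independent trials with $i=j$. By (5),
$$\mathbb E\alpha\ge\delta\,4^{-j}(1+\eta/2)^j,\qquad\beta=(1-\delta)\,4^{-j}.$$
As the number of trials grows, the probability of opening tends to $\mathbb E\alpha/(\mathbb E\alpha+\beta)$. This tends to 1 as $j\to\infty$.

So for every $\varepsilon>0$, a fixed number of steps opens $U$ with probability at least $1-\varepsilon$. Afterwards $H$ sends one bit per step. Every rate below 1 is achievable. ∎

## 6 Verification

For probabilistic machines, standard techniques show that the two notions in Theorem 1 differ sharply in complexity. Their order is the reverse of that between NDS and RES in [CMZ14].

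**Theorem 4.** For finite probabilistic machines with rational probabilities, NDS is in PTIME, and membership in $\mathrm{RES}^*$ is undecidable even for machines in NDS.

*Proof.* Let $\Delta_{a,b,z,y}$ be the matrix of transitions on $(a,b)$ into states with observations $(z,y)$, and put $\Delta_{a,b,y}=\sum_z\Delta_{a,b,z,y}$. In Lemma 2 it suffices to vary $a_{i+1}$ alone, for every $i$. Hence NDS holds iff
$$u\,(\Delta_{a,b,y}-\Delta_{a',b,y})\,v=0$$
for all $a,a',b,y$ and all $u,v$ in the following spaces. The row $u$ ranges over the least space that contains the unit vector of $s_0$ and is invariant under the $\Delta_{a,b,z,y}$. The column $v$ ranges over the least space that contains the all-ones vector and is invariant under the $\Delta_{a,b,y}$. Bases of both can be computed in polynomial time, as in [Tze92].

It is undecidable whether a rational probabilistic automaton accepts some word with probability above $1/2$ [Paz71, GO10]. Given an automaton, let $L$ feed it a word $w$, with constant observations, and then play an end marker. In that step $H$ plays a bit $a$ and sees a fair bit $z$. In the next step $L$'s action is read as a bit $b$. Agent $L$ sees $y=z\oplus ab$ if the automaton accepted, and a fresh fair bit otherwise. The machine then enters a sink. It is in NDS, because $y$ is uniform under every $H$ strategy.

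If $w$ is accepted with probability $p$, then $z\oplus y=ab$ holds with probability $(1+p)/2$. A one-way pair satisfies at most three of these four equations. So $p>1/2$ excludes RES\*.

Of the sixteen pairs of bit functions $a\mapsto z$ and $b\mapsto y$, eight satisfy three equations. If $p\le1/2$, choose uniformly among these eight with probability $2p$, and uniformly among all sixteen otherwise. This reproduces the behaviour after $w$. If $p\le1/2$ for every $w$, make such a choice for each $w$ and apply Lemma 1. ∎

By Theorem 3, it is therefore undecidable whether adding a given NDS machine to the fixed machine $U$ leaves the capacity at 0 or raises it to at least 1.

## 7 Related Work

Restrictiveness was introduced as a sufficient condition for composing secure systems [McC88]. Weaker composable conditions followed, including forward correctability [JT88] and synchronous NDS [Mil90]. Those results concern the composition of secure components. Theorem 1(1) is of this known kind, and is included to complete the dichotomy. We know of no earlier proof that unwinding is necessary for composition with a leaking component.

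The gap between NDS and RES\* includes Bell nonlocality. A non-signalling box, queried first by $H$ and then by $L$, is a machine in NDS, and it is in RES\* exactly when it is local. Lemma 1 is a sequential version of the reduction to deterministic hidden variables [Fin82]. Treating probabilities and possibilities together follows [AB11].

The closest work in security is by Mestel [Mes22]. He shows that entanglement can increase the leakage of an interactive channel built from a nonlocal game, and that non-signalling correlations cannot make a perfectly secure channel leak. Our $U$ also acts as a referee, but one finite $U$ serves for every machine outside RES\*. It is consistent with his second result because $U$ opens with a small positive probability without assistance.

Assistance to communication is known for particular correlations or channels [vD13, PPK09, CLMW11, YJ26]. It is also known for all violations of correlation Bell inequalities [BZPZ04], and for correlations on nonlocal facets of the non-signalling polytope [RCBH25]. Comparing assisted channels through all linear rewards, as in Corollary 1, also appears in [FW21].

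Tavakoli, Żukowski and Brukner [TZB20] ask whether every nonlocal correlation gives an advantage in some communication task, and give evidence against this when inputs are supplied in advance. Theorem 1 gives a positive answer for tasks with online inputs, over every discrete memoryless channel of positive capacity. It does not settle their original setting.

Hiding a transmission in a random slot is familiar from covert communication [BGT16]. Here it limits the influence of a simulator. Verifying computations with a finite probabilistic referee goes back to Freivalds and to Condon and Lipton [CL89]. The race between opening and dying in Section 5.4 adapts an idea used for the value 1 problem [GO10].

## 8 Conclusion

Machines that satisfy NDS without an unwinding are of two kinds. Some are trace equivalent to restrictive machines, and are harmless in every context considered here. The rest invalidate the analysis of a neighbouring leak: of every memoryless leak in the probabilistic case, and of a two-job timing channel in the nondeterministic case. For components that must operate beside a leak, finding an equivalent machine with an unwinding is therefore a complete method in principle, although Theorem 4 shows that it cannot be fully automated for probabilistic machines.

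The proofs rely on the attacker's ability to pause the component, and the attacks may be very long. We do not determine what happens when the component must run at the same speed as the leak. Nor do we classify the nondeterministic leaks that can replace $T$ in Theorem 2.

## References

[AB11] S. Abramsky, A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 2011.

[BGT16] B. Bash, D. Goeckel, D. Towsley. Covert communication gains from adversary's ignorance of transmission time. *IEEE Trans. Wireless Commun.* 15, 2016.

[BZPZ04] Č. Brukner, M. Żukowski, J.-W. Pan, A. Zeilinger. Bell's inequalities and quantum communication complexity. *Phys. Rev. Lett.* 92, 2004.

[CL89] A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[CLMW11] T. Cubitt, D. Leung, W. Matthews, A. Winter. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory* 57, 2011.

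[CMZ14] F. Cassez, R. van der Meyden, C. Zhang. The complexity of synchronous notions of information flow security. arXiv:1402.0601, 2014.

[Fin82] A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48, 1982.

[FW21] P. Frenkel, M. Weiner. On entanglement assistance to a noiseless classical channel. arXiv:2103.08567, 2021.

[Gal68] R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[GM84] J. Goguen, J. Meseguer. Unwinding and inference control. *IEEE Symp. Security and Privacy*, 1984.

[GO10] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.

[Gra90] J. Gray. Probabilistic interference. *IEEE Symp. Security and Privacy*, 1990.

[JT88] D. Johnson, F. Thayer. Security and the composition of machines. *CSFW*, 1988.

[Mat93] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

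[McC88] D. McCullough. Noninterference and the composability of security properties. *IEEE Symp. Security and Privacy*, 1988.

[Mes22] D. Mestel. Beware of Greeks bearing entanglement? Quantum covert channels, information flow and non-local games. arXiv:2202.02069, 2022.

[Mil90] J. Millen. Hookup security for synchronous machines. *CSFW*, 1990.

[Paz71] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[PPK09] M. Pawłowski et al. Information causality as a physical principle. *Nature* 461, 2009.

[PR94] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24, 1994.

[RCBH25] S. Rout, A. Chaturvedi, S. S. Bhattacharya, P. Horodecki. Facets of non-locality and advantage in entanglement-assisted classical communication tasks. arXiv:2507.10830, 2025.

[Tur69] P. Turakainen. Generalized automata and stochastic languages. *Proc. AMS* 21, 1969.

[TZB20] A. Tavakoli, M. Żukowski, Č. Brukner. Does violation of a Bell inequality always imply quantum advantage in a communication complexity problem? *Quantum* 4, 2020. arXiv:1907.01322.

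[Tze92] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21, 1992.

[vD13] W. van Dam. Implausible consequences of superstrong nonlocality. *Natural Computing* 12, 2013.

[WJ90] J. Wittbold, D. Johnson. Information flow in nondeterministic systems. *IEEE Symp. Security and Privacy*, 1990.

[YJ26] Y. Yao, S. Jafar. Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT. arXiv:2603.20416, 2026.
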